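\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Out}{\operatorname{Out}}
\newcommand{\In}{\operatorname{In}}

\title{\textbf{Deterministic LOCAL Algorithm for MDS on Bounded Arboricity Graphs in $O(\log n/(\log\log n)^2)$ Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed integer $\alpha\ge3$ and fixed $\epsilon>0$, we give a deterministic LOCAL algorithm that computes an $(\alpha+\epsilon)$-approximation of the minimum weight dominating set on graphs of arboricity at most $\alpha$ in $O(\log n/(\log\log n)^2)$ rounds. To our knowledge, no constant factor was previously known to be attainable on these graphs in $o(\log n/\log\log n)$ rounds, even with randomization. The factor $\alpha$ cannot be improved in $o(\log n)$ rounds. One step of the algorithm uses large messages; in the CONGEST model we obtain the same factor in $O(\log n/\log\log n)$ rounds.
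\end{abstract}

\section{Introduction}

A set of vertices dominates a graph if every vertex belongs to it or has a neighbor in it. In the minimum dominating set (MDS) problem the vertices have positive weights, and we look for a dominating set of least total weight.

We study the problem in the LOCAL and CONGEST models. The $n$ vertices are processors with distinct $O(\log n)$-bit identifiers, and they exchange messages along the edges in synchronous rounds. A message is arbitrarily long in LOCAL and has $O(\log n)$ bits in CONGEST. When the algorithm stops, each vertex must know whether it has been selected.

On general graphs of maximum degree $\Delta$, Kuhn, Moscibroda and Wattenhofer~\cite{KMW} proved that a polylogarithmic approximation needs
\[
\Omega\Big(\min\Big\{\frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log n}{\log\log n}}\Big\}\Big)
\]
rounds. With randomization and unrestricted local computation, $O(\log n)$ LOCAL rounds suffice for any fixed factor above one~\cite{CL}. On excluded minor and bounded expansion classes, nearly optimal constant-round factors are now known~\cite{AS,Picavet}. Constant time does not extend to bounded arboricity: Dory, Ghaffari and Ilchi~\cite{DGI} transferred the lower bound of~\cite{KMW} to graphs of arboricity two.

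For unweighted graphs of arboricity $\alpha$, Lenzen and Wattenhofer~\cite{LW} gave a randomized $O(\alpha^2)$-approximation in $O(\log n)$ rounds. Amiri~\cite{Amiri}, whose theorem is our starting point, obtained the same bounds deterministically. Morgan, Solomon and Wein~\cite{MSW} reached the factor $O(\alpha)$ in $O(\alpha\log n)$ randomized rounds. Dory et al.~\cite{DGI} allowed weights, and gave a deterministic $(2\alpha+1)(1+\epsilon)$-approximation in $O(\epsilon^{-1}\log\Delta)$ rounds and an expected $(\alpha+O(\log\alpha))$-approximation in $O(\alpha\log\Delta)$ rounds. Alipour and Farokhnejad~\cite{AF} obtained the factor $O(\alpha\log\Delta/\log\log\Delta)$ in $O(\log\Delta/\log\log\Delta)$ rounds without knowledge of $\alpha$. All these algorithms work in CONGEST. Sequentially, Sun~\cite{Sun} gave an $(\alpha+1)$-approximation, and Bansal and Umboh~\cite{BU} showed that the factor $\alpha-1-\epsilon$ is NP-hard.

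Graphs of bounded arboricity can have degree $n^{\Omega(1)}$. As functions of $n$, therefore, none of these round bounds is below $\log n/\log\log n$.

\subsubsection*{Two Bottlenecks for Faster Algorithms on Bounded Arboricity Graphs}

The algorithm of~\cite{Amiri} decomposes the graph into $O(\alpha)$ forests and lets a vertex be dominated only by itself or by a parent. It then solves the resulting set cover instance, in which every element lies in $O(\alpha)$ sets.

The first bottleneck is the decomposition. As noted in~\cite{Amiri}, computing a constant number of rooted forests takes $\Omega(\log n)$ rounds by a lower bound of Linial~\cite{Linial}. The second is the set cover instance, for which the algorithms of~\cite{EGM,BEKS} take $O(\log\Delta/\log\log\Delta)$ rounds. For vertex cover, where every element lies in two sets, Davies-Peck~\cite{DP} recently obtained a randomized $(2+\epsilon)$-approximation in $O(\log n/(\log\log n)^2)$ rounds. He uses a random graph decomposition to reduce the effective degree.

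\subsubsection*{Our Contribution and the Algorithms of Amiri and Davies-Peck}

We keep the reduction to set cover and address both bottlenecks.

We replace the forest decomposition by a weaker structure. Every vertex still has at most $\alpha$ parents, but a vertex may fail to be a parent of up to $2^{O(\sqrt{\log n})}$ of its neighbors. This takes only $O(\sqrt{\log n})$ rounds. The ignored pairs are accounted for later, by $O(\sqrt{\log n})$ rounds of the primal-dual procedure of~\cite{DGI}.

We then reach the round bound of Davies-Peck deterministically and for every bounded frequency (Theorem~\ref{thm:packing}). The idea of lowering the effective degree by letting a whole region act as one participant is his. Our algorithm needs no decomposition. Overlapping balls all act at once, and each set divides its capacity among them by multiplicative weights.

Finally, a rounding argument for the vertices that remain undominated brings the factor down to $\alpha+\epsilon$.

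\begin{theorem}\label{thm:main}
Fix an integer $\alpha\ge3$ and $\epsilon>0$. There is a deterministic LOCAL algorithm that, given $n$, computes an $(\alpha+\epsilon)$-approximation of weighted MDS on $n$-vertex graphs of arboricity at most $\alpha$ in $O(\log n/(\log\log n)^2)$ rounds.
\end{theorem}

The hidden constant depends on $\alpha$ and $\epsilon$. For arboricity one or two the theorem gives the factor $3+\epsilon$. Unlike the theorem of~\cite{Amiri}, it uses large messages, though only in the set cover step. With short messages we obtain the same factor in $O(\log n/\log\log n)$ rounds (Corollary~\ref{cor:congest}), which still improves both bounds of~\cite{Amiri} for fixed $\alpha$. Theorem~\ref{thm:lower} shows that no algorithm with $o(\log n)$ rounds has factor $\alpha-\epsilon$.

\section{Notation and Tools}

Let $G=(V,E)$ have arboricity at most $\alpha$, so that $E$ is a union of $\alpha$ forests. As in~\cite{DGI}, the weights $w_v$ are positive integers bounded by a fixed polynomial in $n$. We may assume $\epsilon\le1$, and we fix the constant
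\[
k=3+\lceil(3\alpha+5)/\epsilon\rceil\ \ge\ 2(\alpha+1).
\]
We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $N[S]=\bigcup_{v\in S}N[v]$. For a vector $x$, let $x(S)=\sum_{v\in S}x_v$. Put $t_+=\max\{t,0\}$ and $\tau_u=\min_{v\in N[u]}w_v$.

Rooting the forests gives an orientation of $G$ with out-degree at most $\alpha$. We fix one, with out- and in-neighborhoods $\Out(v)$ and $\In(v)$. It appears only in the analysis.

Let $y^*\in[0,1]^V$ minimize $\sum_vw_vy_v$ subject to $y(N[u])\ge1$ for all $u$. Its value $\gamma^*$ is at most the weight of an MDS. A \emph{packing of $G$} is a vector $x\ge0$ with $x(N[v])\le w_v$ for all $v$. By weak duality, every packing has $x(V)\le\gamma^*$. The following count is the one used by Dory et al.~\cite{DGI}.

\begin{lemma}\label{lem:count}
If $0\le x_u\le\lambda\tau_u$ for all $u$, then every $D\subseteq V$ satisfies
\[
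\sum_{v\in D}x(N[v])\le\alpha\,x(V)+(\alpha+1)\lambda\,w(D).
\]
\end{lemma}
\begin{proof}
A vertex lies in $\In(v)$ for at most $\alpha$ vertices $v$, so $\sum_{v\in D}x(\In(v))\le\alpha x(V)$. Each of the at most $\alpha+1$ other vertices $u\in N[v]$ has $x_u\le\lambda w_v$.
\end{proof}

A \emph{set system} is a bipartite network of elements and sets, in which each element is adjacent to the sets containing it. It has \emph{frequency} at most $f$ if every element lies in at least one and at most $f$ sets. Each set $v$ has a capacity $b_v>0$. Given values $x_u\ge0$ on the elements, the \emph{load} of $v$ is $\sum_{u\in v}x_u$, and $v$ is \emph{tight} if its load is at least $(1-1/k)b_v$. We call $x$ a \emph{$(1/k)$-maximal packing} if no load exceeds its capacity and every element lies in a tight set.

Our last tool is Kuhn's defective coloring~\cite{Kuhn}, in a weighted form like those of~\cite{KS,FGGKR}. We include a proof of the version we need.

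\begin{lemma}\label{lem:color}
Fix $F\ge1$ and $0<\xi\le1$. Suppose that every vertex $u$ holds a number $\pi_u\ge0$ and a set $C_u\subseteq N[u]$ with $|C_u|\le F$. In $O(\log^*n)$ deterministic rounds one can color $V$ with $O(1)$ colors so that the vertices $u$ for which $C_u$ has a repeated color have total $\pi$-value at most $\xi\pi(V)$. Every message consists of a color or a number $\pi_u$.
\end{lemma}
\begin{proof}
Start with the identifiers as colors. When colors have $\ell$ bits, let $q$ be the least power of two that is at least $\ell^2F^2/\xi$. If $2\log_2q>\ell/2$, then $\ell=O(1)$ and we stop. Otherwise, read the bits of the color of $v$ as the coefficients of a polynomial $Q_v$ over $\mathbb F_q$. Every $u$ sends $\pi_u$ and the colors in $C_u$ to the members of $C_u$. Then $v$ chooses $a\in\mathbb F_q$ minimizing
\[
\sum_{u:\,v\in C_u}\pi_u\,\big|\{v'\in C_u: Q_{v'}\ne Q_v,\ Q_{v'}(a)=Q_v(a)\}\big|
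\]
and takes the new color $(a,Q_v(a))$.

Two distinct polynomials agree on fewer than $\ell$ points. Hence these minima sum to at most $(\ell/q)F^2\pi(V)\le\xi\pi(V)/\ell$. This bounds the total value of the vertices $u$ for which $C_u$ first gets a repeated color in this step. Each step starts with $\ell\ge2$ and at least halves $\ell$, so the terms $1/\ell$ sum to at most one. A step takes $O(F)$ rounds and replaces $\ell$ by $O(\log\ell)$, so $O(\log^*n)$ rounds suffice.
\end{proof}

\section{Deterministic LOCAL Algorithm}

The algorithm builds a packing of $G$ and selects the vertices whose weight is almost used up. Most of its time is spent on the first part of the packing, which is found in a set system of frequency $\alpha+1$. We first construct this system, then solve it, and then explain how to dominate the vertices that are left.

\subsection{Construction of the Set Cover Instance without a Forest Decomposition}\label{sec:instance}

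Let $\Lambda=\alpha(\alpha+1)2^{\lceil\sqrt{\log_2n}\rceil}$. The next lemma is a two-sided version of the peeling of Barenboim and Elkin~\cite{BE}, with a different threshold on each side. A threshold of this order also appears in the degree reduction of~\cite{BEPS}.

\begin{lemma}\label{lem:parents}
In $O(\sqrt{\log n})$ deterministic CONGEST rounds, every vertex $u$ can compute a set $P(u)\subseteq N(u)$ with $|P(u)|\le\alpha$, such that every vertex $v$ has at most $\Lambda$ neighbors $u$ with $v\notin P(u)$.
\end{lemma}
\begin{proof}
Let $X_0=Y_0=V$. Iteration $i=0,1,\dots$ has two steps. First, every $u\in X_i$ with at most $\alpha$ neighbors in $Y_i$ sets $P(u)=N(u)\cap Y_i$, and the other vertices of $X_i$ form $X_{i+1}$. Second, the vertices of $Y_i$ with more than $\Lambda$ neighbors in $X_{i+1}$ form $Y_{i+1}$.

Let $I$ be the number of adjacent pairs in $X_{i+1}\times Y_i$. Charging every pair to the tail of its edge gives the second inequality in
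\[
(\alpha+1)|X_{i+1}|\le I\le\alpha\big(|X_{i+1}|+|Y_i|\big).
\]
Thus $|X_{i+1}|\le\alpha|Y_i|$ and $I\le\alpha(\alpha+1)|Y_i|$. It follows that $|Y_{i+1}|\le I/\Lambda\le2^{-\sqrt{\log_2n}}|Y_i|$. After $O(\sqrt{\log n})$ iterations $Y_i$ is empty, and one iteration later every $P(u)$ is defined.

Let $v\in Y_i\setminus Y_{i+1}$. A neighbor $u\notin X_{i+1}$ defined $P(u)$ in an iteration $j\le i$. Since $v\in Y_j$, we have $v\in P(u)$. At most $\Lambda$ neighbors of $v$ lie in $X_{i+1}$.
\end{proof}

Put $\mu=1/(k^2(\Lambda+1))$. The set system $H$ has element set $V$ and two kinds of sets:
\begin{itemize}
\item for every $v$, the set $\{u:v\in P(u)\}$, with capacity $(1-1/k)w_v$;
\item for every $u$, a private set $\{u\}$, with capacity $\mu\tau_u$.
\end{itemize}
It has $3n$ nodes and frequency at most $\alpha+1$. Each vertex simulates its element and its two sets, so a round on $H$ takes $O(1)$ rounds on $G$.

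Call a vertex $v$ \emph{full} for a vector $x$ if $x(N[v])\ge(1-2/k)w_v$.

\begin{lemma}\label{lem:transfer}
Every $(1/k)$-maximal packing $x$ of $H$ is a packing of $G$ with $x_u\le\mu\tau_u$ for all $u$. If $N[u]$ contains no full vertex, then $x_u\ge\mu\tau_u/2$.
\end{lemma}
\begin{proof}
The private sets give $x_u\le\mu\tau_u$. At most $\Lambda+1$ vertices $u\in N[v]$ have $v\notin P(u)$, so
\[
x(N[v])\le(1-1/k)w_v+(\Lambda+1)\mu w_v\le w_v .
\]
If the set of some $v\in P(u)$ is tight, then $x(N[v])\ge(1-1/k)^2w_v$, and $v$ is full. Otherwise the private set of $u$ is tight, and $x_u\ge\mu\tau_u/2$.
\end{proof}

\subsection{Solving the Set Cover Instance}\label{sec:packing}

In this subsection $f$ and $k\ge2$ may be arbitrary positive integers, and the hidden constants are absolute.

\begin{theorem}\label{thm:packing}
There is a deterministic LOCAL algorithm that, given $m$, $f$ and $k$, computes a $(1/k)$-maximal packing of any set system with at most $m$ nodes and frequency at most $f$ in
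\[
O\Big(\frac{f\log m}{(\log\log m)^2}+fk\log^{3/4}m\Big)
\]
rounds.
\end{theorem}

\begin{proof}
Let $R=M=\max\{2,\lceil(\ln m)^{1/4}\rceil\}$ and $A=\ln m/\ln R$. Here $R$ is the number of radii, and $M$ is a multiplier.

\emph{Choosing radii.} For an element $u$, let $B_r(u)$ consist of the elements at distance at most $2r$ from $u$. There is an $r\in\{1,\dots,R\}$ with
\begin{equation}\label{eq:growth}
|B_{r+1}(u)|\le e^{A/r}|B_r(u)|,
\end{equation}
since otherwise $|B_{R+1}(u)|>\exp(A\sum_{r=1}^R1/r)\ge m$. Let $r(u)$ be the least such $r$. For a set $v$, let $K_r(v)=\bigcup_{u\in v}B_r(u)$. Its members are within distance $2r+1$ of $v$, and
\begin{equation}\label{eq:sandwich}
B_r(u)\subseteq K_r(v)\subseteq B_{r+1}(u)\qquad\text{for every }u\in v.
\end{equation}
In $O(R)$ rounds, every node learns the network and the values $r(u)$ within distance $2R+2$.

\emph{The processes.} Start with $x=0$. We run $R$ processes in parallel, and all of them add to the same vector $x$. Process $r$ serves the elements with $r(u)=r$. In this process, every set $v$ keeps a counter $\kappa_r(j,v)$, initially zero, for each element $j\in K_r(v)$. Write
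\[
\Phi_r(v)=\sum_{j\in K_r(v)}M^{\kappa_r(j,v)}.
\]
Process $r$ runs in phases of $4r+2$ rounds. An element is \emph{active} in a phase if none of its sets is tight when the phase starts. A phase consists of three steps.
\begin{enumerate}
\item Every set $v$ tells each $j\in K_r(v)$ whether it is tight. If it is not, it grants $j$ the allowance
\[
a(j,v)=\frac{b_v}{kR}\cdot\frac{M^{\kappa_r(j,v)}}{\Phi_r(v)}.
\]
\item Every element $j$ computes a vector $z^j\ge0$ supported on the active elements $u\in B_r(j)$ with $r(u)=r$. Starting from zero, it takes these elements one at a time, and raises $z^j_u$ as far as the constraints $\sum_{u'\in v}z^j_{u'}\le a(j,v)$ permit. We say that $j$ \emph{exhausts} $v$ if $v$ granted it an allowance and this constraint holds with equality.
\item Every $j$ sends $z^j$ to all nodes within distance $2r+1$. At the end of the phase, $\sum_jz^j$ is added to $x$, and $\kappa_r(j,v)$ increases by one whenever $j$ exhausted $v$.
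\end{enumerate}
Steps 1 and 3 take $2r+1$ rounds each. Since $u\in B_r(j)$ is equivalent to $j\in B_r(u)$, it follows from~\eqref{eq:sandwich} that $j$ hears from every set that it needs in step 2. When several phases end at the same time, all their additions are made before any new phase starts.

\emph{Feasibility.} The allowances of $v$ in one phase sum to at most $b_v/(kR)$, so a phase raises its load by at most that much. Suppose that $v$ first becomes tight at time $t$. Before that time its load is below $(1-1/k)b_v$. At time $t$ or later, it receives load only from phases that started before $t$, and each process has at most one such phase left. Hence its load never exceeds $b_v$.

\emph{The potential.} Consider a phase of process $r$, and let $\sigma$ be the sum of the exhausted allowances of $v$. The phase raises the load of $v$ by at least $\sigma$. It multiplies $\Phi_r(v)$ by
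\[
1+(M-1)\frac{kR\sigma}{b_v}\le\exp\Big(\frac{MkR\sigma}{b_v}\Big).
\]
By feasibility, the values $\sigma$ sum to at most $b_v$ over all phases. So at all times
\begin{equation}\label{eq:potential}
\Phi_r(v)\le|K_r(v)|\,e^{MkR}.
\end{equation}

\emph{Termination.} Let $r=r(u)$, and suppose that $u$ is active in the first $T$ phases of process $r$. In each of them, every $j\in B_r(u)$ exhausts some set containing $u$, since otherwise it would have raised $z^j_u$ further. After these phases, $\sum_{v\ni u}\kappa_r(j,v)\ge T$ for all $j\in B_r(u)$. So for some set $v\ni u$, the average of $\kappa_r(j,v)$ over $j\in B_r(u)$ is at least $T/f$. Convexity and \eqref{eq:growth}--\eqref{eq:potential} give
\[
|B_r(u)|\,M^{T/f}\le\Phi_r(v)\le|B_{r+1}(u)|\,e^{MkR}\le|B_r(u)|\,e^{A/r+MkR}.
\]
Therefore $T\le T_r:=f(A/r+MkR)/\ln M$.

We run process $r$ for $\lfloor T_r\rfloor+1$ phases. Loads never decrease, so afterwards each element served by this process lies in a tight set. The number of rounds is at most
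\[
(4r+2)(T_r+1)=O\Big(\frac{fA}{\ln M}+fkMR^2\Big).
\]
Since $A/\ln M=O(\log m/(\log\log m)^2)$ and $MR^2=O(\log^{3/4}m)$, the theorem follows.
\end{proof}

If the capacities are the costs of the sets, the tight sets form a cover of cost at most $\frac{f}{1-1/k}\sum_ux_u$. By weak duality, for fixed $f$ and $\epsilon$ this gives a deterministic LOCAL $(f+\epsilon)$-approximation of weighted set cover in $O(\log m/(\log\log m)^2)$ rounds. The case $f=2$ is a deterministic version of the vertex cover result of~\cite{DP}.

\subsection{Dominating the Remaining Vertices}\label{sec:rest}

Bansal and Umboh~\cite{BU} round a fractional dominating set at a threshold and use the orientation to charge the undominated vertices. We charge along the orientation too, but replace the threshold by a smooth rule. In the next lemma, $c_v$ is the cost of selecting $v$, and $\pi_u$ is a penalty for leaving $u$ undominated. This is the only place where $\alpha\ge3$ is needed.

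\begin{lemma}\label{lem:round}
Suppose that $0\le\pi_u\le c_v$ whenever $v\in N[u]$. For $y\in[0,1]^V$, put $s_v=\min\{1,\alpha y_v\}$ and $p_v=1-(1-s_v)^{2/3}$. Then
\[
\sum_vc_vp_v+\sum_u\pi_u\prod_{v\in N[u]}(1-p_v)\ \le\ \alpha\sum_vc_vy_v+\sum_u\pi_u\big(1-y(N[u])\big)_+ .
\]
\end{lemma}
\begin{proof}
Let $q_v=s_v-p_v\ge0$ and $I_u=\{u\}\cup\In(u)$. We claim that every $u$ satisfies
\begin{equation}\label{eq:local}
\prod_{v\in N[u]}(1-p_v)\le\big(1-y(N[u])\big)_++\frac{q(I_u)}{\alpha+1}.
\end{equation}
A vertex $v$ lies in at most $\alpha+1$ sets $I_u$, and $\pi_u\le c_v$ for each of them. Hence $\sum_u\pi_uq(I_u)/(\alpha+1)\le\sum_vc_vq_v$. Since $p_v+q_v\le\alpha y_v$, the claim implies the lemma.

If $s_v=1$ for some $v\in N[u]$, the left side of~\eqref{eq:local} is zero. So assume $s_v=\alpha y_v<1$ on $N[u]$. Put
\[
a=1-y(\Out(u))\in(0,1],\qquad t=y(I_u),\qquad \Pi=\prod_{v\in I_u}(1-p_v)\le e^{-2\alpha t/3}\le e^{-2t}.
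\]
The AM--GM inequality, with the product padded by ones to $\alpha$ factors, gives $\prod_{v\in\Out(u)}(1-s_v)\le a^\alpha$. So the left side of~\eqref{eq:local} is at most $a^{2\alpha/3}\Pi\le a^2\Pi$.

Fix $v\in I_u$ and let $z=(1-s_v)^{1/3}$. Then $q_v=z^2-z^3=z^2s_v/(1+z+z^2)$. Bounding the other factors of $\Pi$ gives $\Pi\le z^2e^{-2(\alpha t-s_v)/3}$, and thus
\[
q_v\ge\frac{\Pi\,e^{2\alpha t/3}\,s_v}{(1+z+z^2)\,e^{2(1-z^3)/3}} .
\]
As $1+z+z^2\le3e^{(z+z^2-2)/3}$, the denominator is at most $3e^{z(1-z)(1+2z)/3}\le3e^{1/4}<4$. Summing over $I_u$ and using $e^{2\alpha t/3}\ge e^{2t}\ge2et$, we get
\[
\frac{q(I_u)}{\alpha+1}\ge\frac{\alpha}{\alpha+1}\cdot\frac e2\,t^2\Pi\ge\frac{3e}{8}\,t^2\Pi\ge t^2\Pi .
\]
This proves~\eqref{eq:local} when $a\le t$. When $a>t$, the remaining difference is
\[
(a^2-t^2)\Pi\le(a-t)(1+t)e^{-2t}\le a-t=1-y(N[u]).\qedhere
\]
\end{proof}

The penalties on the right side of Lemma~\ref{lem:round} are not multiplied by $\alpha$. We can therefore discard every vertex whose neighborhood has penalty at most about $\alpha$ times its cost. The vertices that survive have small total cost, and this makes the remaining problem easy to solve locally.

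\begin{lemma}\label{lem:rest}
Let $U\subseteq V$ and costs $c_v\ge0$ be given. Put $\pi_u=\min_{v\in N[u]}c_v$ for $u\in U$, and $\pi_u=0$ otherwise. Suppose that $\pi(N[v])\le k^2c_v$ for all $v$. In $O(\log^*n)$ deterministic rounds one can compute a set $D'$ with $U\subseteq N[D']$ and
\[
c(D')\le\Big(\alpha+\frac1k\Big)\sum_vc_vy^*_v+\frac{4\pi(V)}{k^3}.
\]
If the costs are $O(\log n)$-bit integers up to a common scaling, then the messages have $O(\log n)$ bits.
\end{lemma}
\begin{proof}
\emph{Candidates.} Let $C=\{v:\pi(N[v])>(\alpha+1/k)c_v\}$ and $C_u=N[u]\cap C$. Every $v\in C$ has $c_v>0$. Since $\pi(\Out(v))\le\alpha c_v$, it also has $c_v/k<\pi_v+\pi(\In(v))$. Summing over $C$ gives
\begin{equation}\label{eq:candidates}
c(C)\le k(\alpha+1)\pi(V)\le k^2\pi(V).
\end{equation}
On $[0,1]^C$ define the convex function
\[
g(y)=\alpha\sum_{v\in C}c_vy_v+\sum_u\pi_u\big(1-y(C_u)\big)_+ .
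\]
We have $(1-y^*(C_u))_+\le y^*(N[u]\setminus C)$. Hence the restriction of $y^*$ to $C$ satisfies
\[
g(y^*)\le\alpha\sum_{v\in C}c_vy^*_v+\sum_{v\notin C}\pi(N[v])y^*_v\le\Big(\alpha+\frac1k\Big)\sum_vc_vy^*_v .
\]

\emph{A fractional solution.} We run $T=k^{14}$ steps of projected subgradient descent with step size $\eta=k^{-9}$, starting at $y^0=0$. Let
\[
h^i_v=\alpha-\frac1{c_v}\sum_{u\in N[v]:\ y^i(C_u)<1}\pi_u ,
\]
and let $y^{i+1}_v$ be the point of $[0,1]$ nearest to $y^i_v-\eta h^i_v$. A step takes two rounds: the candidates send their values, and each $u$ answers whether $y^i(C_u)<1$. Since $|h^i_v|\le k^2$,
\[
2\eta\,h^i_v(y^i_v-y^*_v)\le(y^i_v-y^*_v)^2-(y^{i+1}_v-y^*_v)^2+\eta^2k^4 .
\]
The vector $(c_vh^i_v)_{v\in C}$ is a subgradient of $g$ at $y^i$. So the average $\bar y$ of $y^0,\dots,y^{T-1}$ satisfies
\[
g(\bar y)-g(y^*)\le\frac1T\sum_{i<T}\sum_{v\in C}c_vh^i_v(y^i_v-y^*_v)\le c(C)\Big(\frac1{2\eta T}+\frac{\eta k^4}2\Big)=\frac{c(C)}{k^5}\le\frac{\pi(V)}{k^3}.
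\]
Extend $\bar y$ by zero outside $C$, take $p$ from Lemma~\ref{lem:round}, and round each $p_v$ up to a multiple of $k^{-5}$. Rounding up increases no product, and adds at most $c(C)/k^5$ to the cost. Thus
\begin{equation}\label{eq:psi}
\sum_{v\in C}c_vp_v+\sum_{u\in U}\pi_u\prod_{v\in C_u}(1-p_v)\le g(y^*)+\frac{2\pi(V)}{k^3}.
\end{equation}

\emph{An integral solution.} By~\eqref{eq:candidates}, $\sum_u\pi_u|C_u|=\sum_{v\in C}\pi(N[v])\le k^4\pi(V)$. So the vertices of $U$ with $|C_u|>k^7$ have total penalty at most $\pi(V)/k^3$, and we set them aside. Apply Lemma~\ref{lem:color} to the sets $C_u$ of the other vertices of $U$, with $F=k^7$ and $\xi=k^{-3}$. Also set aside every $u$ for which $C_u$ has a repeated color.

Let $\Psi(p)$ be the left side of~\eqref{eq:psi} without the penalty terms of the vertices set aside. No product in $\Psi$ contains two variables of the same color. So $\Psi$ is jointly affine in the variables of one color when the others are fixed. We apply the method of conditional expectations to one color after another. Each candidate of the current color sets $p_v$ to $1$ if its coefficient is negative, and to $0$ otherwise. It learns the coefficient in $O(F)$ rounds, in which the relevant neighbors $u$ send it $\pi_u$ and the current values on $C_u$. The value of $\Psi$ never increases.

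Select the candidates with $p_v=1$. Then every $u\in U$ that is still undominated selects a vertex of cost $\pi_u$ in $N[u]$. The total cost is at most $\Psi(p)+2\pi(V)/k^3$, which gives the stated bound.

Apart from the coloring, all steps take $O(1)$ rounds. If the costs are scaled to integers, then $y^i_v$ is a multiple of $\eta/c_v$ in $[0,1]$. This gives the claim on the message size.
\end{proof}

\subsection{The Algorithm and Its Analysis}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Input: a weighted graph $G$ of arboricity at most $\alpha$.
\begin{enumerate}
\item Compute the sets $P(u)$ and the set system $H$ of Section~\ref{sec:instance}.
\item Compute a $(1/k)$-maximal packing $x$ of $H$ by Theorem~\ref{thm:packing}.
\item Repeat $k\lceil\log_2(2\Lambda+2)\rceil$ times: every $u$ with $x_u<\tau_u/k^2$ and no full vertex in $N[u]$ multiplies $x_u$ by $1+1/k$.
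\item Let $S$ be the set of full vertices, $U=V\setminus N[S]$, and $c_v=w_v-x(N[v]\setminus U)$.
\item Compute $D'$ from $U$ and $c$ by Lemma~\ref{lem:rest}. Output $D=S\cup D'$.
\end{enumerate}
\end{minipage}}
\end{center}

Line 3 is the procedure of~\cite{DGI}, started from the packing of line 2. Line 4 is a local ratio step~\cite{BYE}. We first check that line 5 can be applied.

\begin{lemma}\label{lem:invariant}
After line 3, $x$ is a packing of $G$ with $x_u\le2\tau_u/k^2$ for all $u$. In line 5, the costs are nonnegative, $\pi(N[v])\le k^2c_v$ for all $v$, and $\pi(V)\le k^2\gamma^*$.
\end{lemma}
\begin{proof}
Before line 3, the first statement holds by Lemma~\ref{lem:transfer}. An iteration does not change $x(N[v])$ if $v$ is full. Otherwise it leaves $x(N[v])\le(1+1/k)(1-2/k)w_v\le w_v$. A value grows only while it is below $\tau_u/k^2$, so the first statement is preserved.

A full vertex stays full. Hence a vertex $u\in U$ never had a full vertex in $N[u]$, and it began line 3 with $x_u\ge\mu\tau_u/2=\tau_u/(k^2(2\Lambda+2))$. Since $(1+1/k)^k\ge2$, it ends with $x_u\ge\tau_u/k^2$. As $c\le w$, we get $\pi_u\le\tau_u\le k^2x_u$ on $U$. The remaining claims follow from $0\le x(N[v]\cap U)\le c_v$ and $x(V)\le\gamma^*$.
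\end{proof}

\begin{lemma}\label{lem:rounds}
Algorithm 1 takes $O(\log n/(\log\log n)^2)$ LOCAL rounds. All lines other than line 2 take $O(\sqrt{\log n})$ rounds in total. They can be run in CONGEST if the values returned by line 2 have a known common denominator $n^{O(1)}$.
\end{lemma}
\begin{proof}
For line 2, apply Theorem~\ref{thm:packing} with $m=3n$ and $f=\alpha+1$. Line 1 takes $O(\sqrt{\log n})$ rounds by Lemma~\ref{lem:parents}. Line 3 has $O(\sqrt{\log n})$ iterations of two rounds each. Lines 4 and 5 take $O(\log^*n)$ rounds. Line 3 multiplies the common denominator by $k^{O(\sqrt{\log n})}$. So under the stated assumption, all values $x_u$ and $c_v$ are $O(\log n)$-bit integers after a common scaling.
\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm 1 outputs a dominating set of weight at most $(\alpha+\epsilon)\gamma^*$.
\end{lemma}
\begin{proof}
The set $S$ dominates $V\setminus U$, and $D'$ dominates $U$.

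Let $x'$ equal $x$ outside $U$ and zero on $U$, so that $w_v=c_v+x'(N[v])$. Then
\[
\sum_vc_vy^*_v=\gamma^*-\sum_ux'_u\,y^*(N[u])\le\gamma^*-x'(V).
\]
Lemmas~\ref{lem:rest} and~\ref{lem:invariant} now give
\[
c(D')\le(\alpha+5/k)\gamma^*-\alpha x'(V).
\]
A vertex $v\in S$ is full and has $N[v]\cap U=\emptyset$, so $c_v\le2w_v/k$. Lemma~\ref{lem:count} with $\lambda=2/k^2$, together with $k\ge2(\alpha+1)$, gives $\sum_{v\in D}x'(N[v])\le\alpha x'(V)+w(D)/k$. Adding these bounds,
\[
w(D)\le c(S)+c(D')+\sum_{v\in D}x'(N[v])\le\frac3k\,w(D)+\Big(\alpha+\frac5k\Big)\gamma^* .
\]
Hence $w(D)\le\big(\alpha+\frac{3\alpha+5}{k-3}\big)\gamma^*\le(\alpha+\epsilon)\gamma^*$.
\end{proof}

We can now prove the main theorem.

\medskip\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{Fix an integer $\alpha\ge3$ and $\epsilon>0$. There is a deterministic LOCAL algorithm that, given $n$, computes an $(\alpha+\epsilon)$-approximation of weighted MDS on $n$-vertex graphs of arboricity at most $\alpha$ in $O(\log n/(\log\log n)^2)$ rounds.}

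\begin{proof}
Algorithm 1 is deterministic. Lemma~\ref{lem:rounds} bounds its rounds. Lemma~\ref{lem:correct} bounds its factor, since $\gamma^*$ is at most the optimum.
\end{proof}

If every element acts only for itself in line 2, short messages suffice, at the price of a factor $\log\log n$. The set cover step then has the type of bound known from~\cite{BCS,EGM,BEKS}.

\begin{corollary}\label{cor:congest}
For fixed $\alpha\ge3$ and $\epsilon>0$, and polynomially bounded integer weights, the approximation of Theorem~\ref{thm:main} can be computed deterministically in $O(\log n/\log\log n)$ CONGEST rounds.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{thm:packing}, keep $M$ but use a single process ($R=1$). Replace $B_r(u)$ by $\{u\}$ and $K_r(v)$ by the elements of $v$, so that a phase takes two rounds. Round every allowance down to a power of two. Feasibility is unaffected. The rounding loses at most a factor of two, so~\eqref{eq:potential} becomes $\Phi(v)\le me^{2Mk}$.

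An element that is active for $T$ phases exhausts one of its sets at least $T/f$ times. Thus $M^{T/f}\le me^{2Mk}$, and $T=O(\log n/\log\log n)$. All allowances are powers of two between $n^{-O(1)}$ and $n^{O(1)}$, and every increment of $x$ equals an allowance. So line 2 runs in CONGEST, and Lemma~\ref{lem:rounds} covers the other lines.
\end{proof}

\noindent\textbf{Can a sublogarithmic algorithm have a factor below $\alpha$?}
It cannot. The proof combines the encoding of hypergraph vertex cover used for hardness in~\cite{BU} with the standard comparison of two locally tree-like graphs.

\begin{theorem}\label{thm:lower}
Fix an integer $\alpha\ge2$ and $\epsilon>0$. No randomized LOCAL algorithm with $o(\log n)$ rounds that always outputs a dominating set has expected approximation factor at most $\alpha-\epsilon$ on all unweighted graphs of arboricity at most $\alpha$.
\end{theorem}
\begin{proof}
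Choose a small constant $\xi>0$ and then a large constant integer $d>\alpha$. Let $m\to\infty$ through multiples of $\alpha d$. On $m$ \emph{main} vertices, take $d$ independent uniform partitions into \emph{small blocks} of size $\alpha$, and one more into \emph{large blocks} of size $d$. Add a vertex for every block, adjacent to its members. This is the random graph $G_1$.

The graph $G_0$ is built in the same way, except that the main vertices are first split into $\alpha$ equal classes, and every small block has one vertex from each class. Both graphs have the same number $n=\Theta(m)$ of vertices. The vertices of small blocks have degree $\alpha$, and deleting them leaves disjoint stars. So both graphs are $\alpha$-degenerate and have arboricity at most $\alpha$.

One class and the vertices of the large blocks together dominate $G_0$. Its optimum is therefore at most $(1/\alpha+1/d)m$.

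In $G_1$, fix a set $I$ of $\lceil\xi m\rceil$ main vertices. Expose each of the $d$ partitions by repeatedly taking an unused vertex of $I$ and choosing its $\alpha-1$ partners. Each of the first $\lfloor\xi m/(2\alpha)\rfloor$ blocks lies inside $I$ with conditional probability at least $(\xi/2)^{\alpha-1}$. For large $d$, the number of small blocks inside $I$ thus stochastically dominates a binomial variable of mean at least $8m$. By Chernoff's bound, it is below $m$ with probability at most $e^{-m}$. There are at most $2^m$ sets $I$, so with probability $1-o(1)$ each of them contains at least $m$ small blocks. A dominating set that avoids $I$ must contain the vertices of all these blocks. Hence, with probability $1-o(1)$, every dominating set of $G_1$ has at least $(1-\xi)m$ vertices.

Give both graphs uniformly random identifiers and port numbers. Degrees are bounded, so a ball of radius $o(\log n)$ has $m^{o(1)}$ vertices. When it is exposed block by block, each new member of a block is uniform among at least $m/\alpha-m^{o(1)}$ vertices. With probability $1-o(1)$, no vertex is met twice. The ball is then a tree that depends only on whether its root is a main vertex, a small block or a large block, and this tree is the same in $G_0$ and $G_1$.

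The expected output sizes on $G_0$ and $G_1$ therefore differ by $o(m)$. So on some outcome of $G_0$ the expected factor is at least $(1-\xi-o(1))/(1/\alpha+1/d)$. This exceeds $\alpha-\epsilon$ for small $\xi$ and large $d$.
\end{proof}

\section{Conclusion and Open Problems}

For every fixed $\alpha\ge3$, the best factor attainable in sublogarithmic time on graphs of arboricity $\alpha$ is $\alpha$, up to an arbitrarily small error. It can be reached deterministically in $O(\log n/(\log\log n)^2)$ LOCAL rounds. The lower bound that follows from~\cite{KMW,DGI} is $\Omega(\sqrt{\log n/\log\log n})$, so a large gap remains. By Lemma~\ref{lem:rounds}, any faster algorithm for $(1/k)$-maximal packings of bounded frequency carries over to MDS, down to $O(\sqrt{\log n})$ rounds.

We do not know whether $o(\log n/\log\log n)$ rounds are possible in CONGEST, since in Theorem~\ref{thm:packing} an element reads a whole ball. The best sublogarithmic factor for arboricity two also remains open. Our results place it between $2$ and $3$.

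\end{document}
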